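\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\H{{\mathcal H}}
\def\L{{\mathcal L}}
\def\vol{\operatorname{vol}}
\def\dist{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\title{Recovering Fourier Spaces from a Gaussian Gram Matrix with Applications to Optimal Density Ratio and Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral series estimators expand a density ratio, a likelihood or a regression function in the leading eigenvectors of a Gaussian Gram matrix. They rest on the idea that these eigenvectors act as a Fourier basis for the unknown manifold that carries the data. Existing theory supports this idea only with slow rates or under smoothness conditions on the sampling density. Here we prove it in a sharp form. Suppose the bandwidth $\epsilon$ and a frequency $\omega$ are such that $\epsilon\omega^2$ is a large multiple of $\log\omega$. Then the eigenfunctions with eigenvalue at least $e^{-\epsilon\omega^2}$ span a space that lies between the Laplace--Beltrami spaces of frequencies $(1-\delta)\omega$ and $(1+\delta)\omega$, up to any prescribed negative power of $\omega$. This holds for every sampling measure, empirical measures included, with constants free of the ambient dimension. We deduce that the density ratio estimator of Izbicki, Lee and Schafer, unchanged, attains the minimax rate $n^{-2s/(2s+d)}$ on a $d$-dimensional manifold for every smoothness $s>0$. There is no logarithmic loss, and no condition on eigengaps, boundary values or smoothness of the sampling density. Their likelihood estimator is also minimax. In regression with uniform design, the same eigenvectors come arbitrarily close to Pinsker's exact constant. Finally, we show that already on curves no other order of bandwidth gives optimal approximation.
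\end{abstract}

\section{INTRODUCTION}

The ratio $\beta=dF/dG$ of two distributions is needed to correct selection bias, to detect novelties and to carry out inference when a likelihood can only be simulated. In many such problems the data are images or spectra, with a large ambient dimension $D$ and a small intrinsic dimension $d$. \citet{ILS} proposed to handle this case without a dimension reduction step, by expanding $\beta$ in the eigenfunctions of a Gaussian kernel operator built from the data. They argued that these functions behave like a Fourier basis on the data manifold.

Their theory does not establish this. It estimates the eigenfunctions one at a time, pays for every eigengap, and yields rates slower than $n^{-1/4}$ in which the manifold does not appear. For regression, \citet{LeeIzbicki} obtained the rate $n^{-1/O(d^2)}$, and reached the minimax rate given unlimited unlabeled data. Individual eigenfunctions are in fact hard to estimate. The large literature on their convergence \citep[e.g.,][]{Calder,ChengWu,Stankewitz} gives slow polynomial rates, and \citet{GLV} show that $n^{-2/(d+4)}$ is optimal for eigenpairs in an $H^1$ norm.

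Several later results avoid this bottleneck. For a fixed kernel, spectral methods are optimal under source conditions, both in regression \citep{Dicker} and in ratio estimation \citep{LiuGuo}; such conditions are stated through the kernel operator and leave its relation to the manifold open. Gaussian kernel ridge and Gaussian process regression adapt to $d$ up to logarithmic factors \citep{YangDunson,Hamm}; see also \citet{Lei}. For regression on graph Laplacian eigenvectors, \citet{Green} prove the minimax rate on manifolds for smoothness $s\le 3$, and \citet{Rosa} cover every $s$ up to logarithmic factors. Both require a smoother sampling density as $s$ grows. That requirement is unwelcome in ratio estimation, where the point is that $\beta$ may be smooth although neither density is.

Here we describe the span of the eigenvectors without estimating any one of them. We cut the spectrum at eigenvalues that are a large negative power of $n$, far below the sampling error of the operator. With a matching bandwidth, the retained space is enclosed between two Laplace--Beltrami spaces of almost equal dimension (Theorem~\ref{thm-sandwich}). The statement is deterministic and holds for every measure on the manifold. It implies that the estimated basis satisfies the usual risk bound for the true Fourier basis, with leading constant arbitrarily close to one (Theorem~\ref{thm-ratio}). To our knowledge, neither the enclosure nor the resulting exact rates for all $s$ were known.

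The closest idea is due to \citet{Belkin}. He used approximation theory to show that, for a fixed smooth kernel, eigenvalue bounds and leading eigenspaces depend little on the measure. His exponents involve the ambient dimension, and the spaces are not identified. Our proof also uses wave packets, a standard tool of semiclassical analysis \citep{Zworski}, the stability argument for least squares of \citet{Cohen}, and a truncation familiar from frame approximation \citep{Adcock}.

Section~\ref{sec-ratio} recalls the density ratio estimator and gives our tuning rule. Section~\ref{sec-ext} turns to likelihoods and regression. Section~\ref{sec-theory} states the results, and all proofs are in the Supplementary Material.

\section{TUNING THE SPECTRAL SERIES FOR A DENSITY RATIO}
\label{sec-ratio}

The data take values in $\R^D$ or in a separable Hilbert space. We observe independent i.i.d.\ samples of sizes $n_F$ and $n_G$ from $F$ and $G$, with empirical measures $F_n$ and $G_n$. Put $n=\min(n_F,n_G)$ and
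\[
K(x,x')=\exp\left(-|x-x'|^2/4\epsilon\right).
\]

For a probability measure $\mu$, write $\mu h=\int h\,d\mu$ and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the operator $h\mapsto\int K(\cdot,x)h(x)\,d\mu(x)$, and let $\psi_j$ be its orthonormal eigenfunctions. They are defined at every point by the Nystr\"om formula $\psi_j=\lambda_j^{-1}\int K(\cdot,x)\psi_j(x)\,d\mu(x)$. For $\mu=G_n$ they are computed from the Gram matrix and denoted $\widehat\psi_j$. The estimator of \citet{ILS} is
\begin{equation}
\label{eq-est}
\widehat\beta=\Big(\sum_{j\le J}(F_n\widehat\psi_j)\,\widehat\psi_j\Big)_+ .
\end{equation}

We tie both tuning parameters to one frequency $\omega$. For constants $\kappa\le\kappa'$, we take
\begin{equation}
\label{eq-tune}
\kappa\log\omega\le\epsilon\omega^2\le\kappa'\log\omega,
\qquad
J=\#\{j:\lambda_j\ge e^{-\epsilon\omega^2}\},
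\end{equation}
and we write $S_\omega(\mu)$ for the span of $\psi_1,\dots,\psi_J$.

The reason for this choice is as follows. On flat space, the kernel multiplies a wave of frequency $\nu$ by a constant times $e^{-\epsilon\nu^2}$. Under (\ref{eq-tune}), moving $\nu$ from $\omega$ to $(1\pm\delta)\omega$ changes this factor by a large power of $\omega$. That change dominates the effect of the sampling measure, so frequency decides which waves pass the threshold.

\medskip
\textbf{Model Selection.} When $d$ and the smoothness are unknown, we use the validation rule of \citet{ILS}. The candidates are the estimators (\ref{eq-est}) with $J\le n$ and with $\epsilon\in[n^{-2},1]$ a power of two, each capped at a known bound $B$ on $\beta$. Given validation samples of size at least $n$, with empirical measures $\widetilde F$ and $\widetilde G$, we select the candidate that minimizes $\widetilde G\widehat\beta^2-2\widetilde F\widehat\beta$.

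\section{EXTENSION: LIKELIHOOD FUNCTIONS AND REGRESSION}
\label{sec-ext}

\textbf{Likelihood.} Let $F$ now be the joint law of data $x$ and a parameter $\theta$, with marginals $G$ and $\pi$. The function $\L=dF/d(G\times\pi)$ is the likelihood up to a factor free of $\theta$. Let $\pi_n$ be the empirical measure of the parameters in the sample from $F$. Let $\widehat\phi_1,\dots,\widehat\phi_I$ be its eigenfunctions, tuned by (\ref{eq-tune}) with a second frequency $\omega'$. The likelihood estimator of \citet{ILS} is
\[
\widehat\L(x;\theta)=\sum_{i\le I}\sum_{j\le J}F_n(\widehat\psi_j\widehat\phi_i)\,\widehat\psi_j(x)\widehat\phi_i(\theta).
\]
The same simulations produce both $\widehat\phi_i$ and the coefficients. Our analysis allows this dependence.

\medskip
\textbf{Regression.} Suppose $Y_i=f_0(x_i)+\sigma Z_i$ for $i\le n$, with independent standard normal $Z_i$, and let $\|\cdot\|_n$ be the empirical norm. Let $\widehat f_\omega$ be the least squares fit on the eigenvectors with eigenvalue at least $e^{-\epsilon\omega^2}$. We allow either the matrix $[K(x_i,x_j)/n]$ or its row-normalized version. The right eigenvectors of the latter are those of diffusion maps and of the random walk graph Laplacian \citep{Coifman}. We also consider an average of nested fits,
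\[
\bar f=\int_0^1\widehat f_{\omega\max(t,\delta)}\;d(t^s),
\]
all computed with the single bandwidth $\epsilon=\kappa\omega^{-2}\log\omega$.

\section{THEORY}
\label{sec-theory}

We first describe the space $S_\omega(\mu)$. This needs only one assumption.

\begin{Assumption}
\label{as-M}
$M$ is a compact smooth $d$-dimensional submanifold without boundary, of volume at most $v_0$. For $z\in M$, write points as $z+u+y$, with $u$ tangent and $y$ normal to $M$ at $z$. The part of $M$ with $|u|<r_0$ and $|y|<r_0$ is a graph $y=\Phi_z(u)$ over $|u|<r_0$, where $\|D\Phi_z\|\le1/2$ and $\|D^k\Phi_z\|\le L_k$ for $k\ge2$.
\end{Assumption}

Every compact smooth submanifold without boundary satisfies this for some $d,v_0,r_0,L_2,L_3,\dots$. We call these numbers the \emph{geometry}. No constant below depends on the ambient dimension.

Let $\Delta\ge0$ be the Laplace--Beltrami operator of $M$, with eigenvalues $\nu_j^2$. Let $E_\omega$ be the span of its eigenfunctions of frequency $\nu_j\le\omega$. Write $N(\omega)$ for the dimension of $E_\omega$ and $\Pi_\omega$ for the orthogonal projection onto it. By Weyl's law, $N(\omega)\sim c_d\vol(M)\omega^d$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $M$ with its volume measure, and $\|f\|_{H^s}=\|(1+\Delta)^{s/2}f\|_2$. Our main result is the following.

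\begin{thm}
\label{thm-sandwich}
Let $0<\delta<1$, $A\ge1$ and $\kappa'\ge\kappa\ge4(A+3d+3)/\delta$. There is $\omega_0$, depending only on these numbers and the geometry, with the following property. Let $\omega\ge\omega_0$ and $\epsilon$ satisfy (\ref{eq-tune}). Let $\mu$ be any probability measure on $M$, and let $P$ be the $L^2(\mu)$ projection onto $S=S_\omega(\mu)$.
\begin{enumerate}
\item[(a)] Every $f\in E_{(1-\delta)\omega}$ satisfies $\|f-Pf\|_\mu\le\omega^{-A}\|f\|_2$.
\item[(b)] Every $g\in S$ satisfies $\|g-\Pi_{(1+\delta)\omega}\,g\|_\infty\le\omega^{-A}\|g\|_\mu$, and $\dim S\le N((1+\delta)\omega)$.
\item[(c)] If also $\|f\|_2\le\omega\|f\|_\mu$ for all $f\in E_{2\omega}$, then (a) holds with $\|\cdot\|_\infty$ on the left, and $\dim S\ge N((1-\delta)\omega)$.
\end{enumerate}
\end{thm}

For a sample of size $n$ from any density bounded below on $M$, the condition in (c) holds with probability at least $1-1/n$ when $\omega^d\le cn/\log n$; see (\ref{eq-chernoff}). The theorem then identifies spans of up to order $n/\log n$ eigenvectors, uniformly on $M$, to any polynomial accuracy in $\omega$. No correction for the sampling density is needed. This is consistent with the slow convergence of single eigenvectors, since the theorem lets nearby frequencies mix freely.

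To bound the risk of $\widehat\beta$ we add two assumptions.

\begin{Assumption}
\label{as-G}
$G$ is concentrated on a closed set $\Omega\subseteq M$, and $G\ge c_0\vol$ on $\Omega$. For $x\in\Omega$ and $\rho\le r_0$, the part of $\Omega$ within distance $\rho$ of $x$ has volume at least $c_0\rho^d$.
\end{Assumption}

\begin{Assumption}
\label{as-B}
$F\ll G$ and $\beta\le B$.
\end{Assumption}

Assumption~\ref{as-G} allows discontinuous densities and supports with boundaries and corners. An arc of a spiral and a box in $\R^d$ are examples, since each lies in a closed manifold of the same dimension.

From now on $\delta,\gamma\in(0,1)$ are fixed. The constant $\kappa$ exceeds a threshold that depends only on $\delta$, $\gamma$ and the intrinsic dimensions. The sample size exceeds a threshold that may also depend on $\kappa'$ and on the constants in the assumptions.

\begin{thm}
\label{thm-ratio}
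Under Assumptions \ref{as-M}--\ref{as-B}, if $n^\gamma\le\omega^d\le n^{1-\gamma}$, the estimator (\ref{eq-est}) tuned by (\ref{eq-tune}) satisfies
\[
\E\|\widehat\beta-\beta\|_G^2\le(1+\delta)\left[\inf_f\|\beta-f\|_G^2+N((1+\delta)\omega)\left(\frac{B}{n_F}+\frac{B^2}{n_G}\right)\right].
\]
The infimum is over $f\in E_{(1-\delta)\omega}$ with $\|f\|_2\le n$.
\end{thm}

The first term is the approximation error of the true Fourier basis. The second is the usual variance bound for a series with that many terms. In the bound of \citet{ILS}, estimating the basis adds a term involving inverse eigenvalues and eigengaps. Here it costs only the factors $1\pm\delta$.

\begin{Corollary}
\label{cor-rate}
Let $s>0$. Suppose also that $G\le c_0^{-1}\vol$, and that $\beta$ extends to $M$ with $\|\beta\|_{H^s}\le H$. Then $\omega=n^{1/(2s+d)}$ gives
\[
\E\|\widehat\beta-\beta\|_G^2\le Cn^{-2s/(2s+d)}.
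\]
The validation rule of Section~\ref{sec-ratio} attains this rate without knowing $s$, $d$ or $M$. If $B>1$, $H$ is large and $c_0$ is small, no estimator has a worst-case risk of smaller order, even when $M$ is known.
\end{Corollary}

For the likelihood, suppose that $G$ and $\pi$ satisfy Assumptions \ref{as-M}--\ref{as-G} on manifolds $M$ and $M'$ of dimensions $d$ and $p$, and that $\L\le B$. Primes refer to $M'$.

\begin{thm}
\label{thm-lik}
If $\omega^d\ge n^\gamma$, $\omega'^p\ge n^\gamma$ and $\omega^d\omega'^p\le n^{1-\gamma}$, then
\[
\E\|\widehat\L-\L\|^2_{G\times\pi}\le C\left[\inf_f\|\L-f\|^2_{G\times\pi}+\frac{\omega^d\omega'^p}{n}\right].
\]
The infimum is over $f\in E_{\omega/2}\otimes E'_{\omega'/2}$ with $\|f\|_2\le n$.

Suppose further that $G$ and $\pi$ have densities at most $c_0^{-1}$, and that $\L$ extends to $M\times M'$ with $(1+\Delta)^{s/2}\L$ and $(1+\Delta')^{s'/2}\L$ of $L^2$ norm at most $H$. Then suitable $\omega,\omega'$ give the rate $n^{-2/(2+d/s+p/s')}$. This rate is minimax when $n_G\ge n_F$, under the same conditions on $B,H,c_0$ as in Corollary~\ref{cor-rate}.
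\end{thm}

In regression the design can be arbitrary, and letting $\delta$ be small gives the exact minimax constant.

\begin{thm}
\label{thm-reg}
Under Assumption~\ref{as-M}, the following hold for either matrix of Section~\ref{sec-ext}.
\begin{enumerate}
\item[(a)] For any points $x_1,\dots,x_n\in M$ and any $f_0$, if $\omega^d\ge n^\gamma$, then
\[
\E\|\widehat f_\omega-f_0\|_n^2\le(1+\delta)\inf_f\|f_0-f\|_n^2+\frac{\sigma^2N((1+\delta)\omega)}{n}+\frac1{n^2},
\]
with the infimum as in Theorem~\ref{thm-ratio}.
\item[(b)] Fix $M,s,H,\sigma$ and $\delta\le1/2$, and let the $x_i$ be i.i.d.\ uniform on $M$. Let $R_n^*$ be the minimax risk over $\|f_0\|_{H^s}\le H$, for the loss $\|\cdot\|_n^2$, when $M$ is known. For a choice of $\omega$ that depends on $M$ only through its dimension and volume,
\[
\sup_{\|f_0\|_{H^s}\le H}\E\|\bar f-f_0\|_n^2\le\big(1+C_{s,d}\,\delta+o(1)\big)R_n^* .
\]
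\end{enumerate}
\end{thm}

In particular, (a) gives the rate $n^{-2s/(2s+d)}$ over $H^s$ balls for every $s>0$ and every design density that is bounded above.

Finally, we show that the scale in (\ref{eq-tune}) is forced. Let $S^J$ be the span of the first $J$ eigenfunctions for $G$. Apply Theorem~\ref{thm-sandwich} to $\Pi_{\omega/2}f$, with $\omega$ a small multiple of $J^{1/d}$. If $G$ has a bounded density and $\epsilon$ is a large constant times $J^{-2/d}\log J$, this gives
\begin{equation}
\label{eq-jackson}
\dist_{L^2(G)}(f,S^J)\le CJ^{-s/d}\|f\|_{H^s}.
\end{equation}

\begin{thm}
\label{thm-sharp}
Let $d=1$, $s>0$ and $\epsilon_J\in(0,1]$. Suppose that for each geometry there is a constant $C$ such that (\ref{eq-jackson}) holds, with bandwidth $\epsilon_J$, for all $J$ and $f$, all closed curves in $\R^4$ with that geometry, and all $G$ whose density relative to the uniform law lies in $[1/2,3/2]$. Then $\epsilon_J\asymp J^{-2}\log J$ as $J\to\infty$.
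\end{thm}

With a smaller bandwidth, the eigenfunctions inherit the roughness of $G$ and cannot approximate even a constant at the required rate. With a larger one, they are spent on tiny ripples of the manifold.

\section{CONCLUSION}

At the scale $\epsilon\omega^2\asymp\log\omega$, a Gaussian Gram matrix recovers the Fourier spaces of the data manifold. Spectral series estimators of density ratios, likelihoods and regression functions are therefore minimax at every order of smoothness. The results are asymptotic, and the small eigenvalues involved call for arithmetic precision that grows with $n$. They do not cover noise off the manifold, or the non-differentiable manifolds formed by images with sharp edges.

\section*{Supplementary Material}

\textbf{The Span of the Eigenfunctions}

\medskip
Throughout, $\omega$ is large, so (\ref{eq-tune}) gives $\omega^{-2}\le\epsilon\le\omega^{-1}$. Constants depend only on the geometry and on the fixed parameters. We write $O(\omega^{-\infty})$ for a quantity bounded by $C_R\,\omega^{-R}$ for every $R$.

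In the chart $u$ at $z$, the metric is $\mathsf g_{ij}=\delta_{ij}+\langle\partial_i\Phi_z,\partial_j\Phi_z\rangle$. It is uniformly elliptic and has bounded derivatives. Interior elliptic estimates and Sobolev's inequality, on balls of radius $1/\omega$ and of fixed radius respectively, give the standard bounds
\begin{equation}
\label{eq-bern}
\|f\|_{C^k}\le C_k\,\omega^{k+d/2}\|f\|_2\quad(f\in E_{2\omega}),
\qquad
\|f\|_\infty\le C\|(1+\Delta)^df\|_2 .
\end{equation}
Here derivatives are taken in the charts, on $|u|\le r_0/2$. It follows that $N(2\omega)\le C\omega^d$, and that $\|\Pi_{\alpha\omega}h\|_\infty\le C\omega^{d/2}\|h\|_\infty$ for $\alpha\le2$.

Put $r=\omega^{-1/2}$. Since $\Phi_z(0)=0$, $D\Phi_z(0)=0$ and $\epsilon^{-1/2}\le r^{-2}$,
\begin{equation}
\label{eq-flat}
\|D^k(\Phi_z/\sqrt\epsilon)\|\le C_kr^{-k}\quad\text{on }|u|\le2r,\text{ for all }k\ge0.
\end{equation}
Call $a$ an \emph{amplitude} if it is supported in $|u|\le2r$ and $\|D^ka\|\le C_kr^{-k}$ for all $k\ge0$. A \emph{packet} of frequency $\xi\in\R^d$ is a function on $M$ that equals $a(u)e^{i\xi\cdot u}$ in one chart, for an amplitude $a$, and vanishes elsewhere.

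Fix a smooth $\vartheta\ge0$ that equals $1$ on $[0,1/4]$ and vanishes on $[1,\infty)$. Let $z$ range over a maximal $r/2$-separated subset of $M$. Normalize the functions $\vartheta(|x-z|^2/r^2)$ to a partition of unity $\chi_z$. By comparing volumes, there are at most $C\omega^{d/2}$ of them and their overlap is bounded. Hence each $\chi_z$ is an amplitude in the chart at $z$, supported in $|u|\le r$.

\begin{Lemma}
\label{lem-packet}
Fix $c>0$, and let $w$ be a packet of frequency $\xi$. Let $\Pi'$ project onto a set of Laplace eigenfunctions whose frequencies satisfy $\big|\nu_j-|\xi|\big|\ge c(\omega+|\xi|)$. Then $\|\Pi'w\|_2=O(\omega^{-\infty})$, uniformly in $\xi$. If $|\xi|\le2\omega$, then also $\|\Pi'w\|_\infty=O(\omega^{-\infty})$.
\end{Lemma}

\begin{proof}
Write $\Delta=-\mathsf g^{jk}\partial_j\partial_k+\mathsf b^j\partial_j$ and $\Lambda=\omega+|\xi|$. Then
\[
(\Delta-|\xi|^2)w=e^{i\xi\cdot u}\left[(\mathsf g^{jk}-\delta^{jk})\xi_j\xi_k\,a-2i\,\mathsf g^{jk}\xi_j\partial_ka+i\,\mathsf b^j\xi_j\,a+\Delta a\right].
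\]
Since $\mathsf g^{jk}(0)=\delta^{jk}$, the four terms are amplitudes multiplied by $r\Lambda^2$, $\Lambda/r$, $\Lambda$ and $r^{-2}$. Each of these factors is at most $r\Lambda^2$. So $(\Delta-|\xi|^2)w$ is $r\Lambda^2$ times a packet of frequency $\xi$. By iteration,
\[
\|(\Delta-|\xi|^2)^kw\|_2\le C_k(r\Lambda^2)^k.
\]
On the range of $\Pi'$ we have $\big|\nu_j^2-|\xi|^2\big|\ge c^2\Lambda^2$. Thus $\|\Pi'w\|_2\le C_k(r/c^2)^k$ for every $k$.

If $|\xi|\le2\omega$, then $\omega^{-2d}(1+\Delta)^dw$ is again a packet of frequency $\xi$. The second claim follows from the first and (\ref{eq-bern}).
\end{proof}

Let $\H$ be the reproducing kernel Hilbert space of $K$ on the ambient space. The next two lemmas compare it with the Fourier spaces of $M$.

\begin{Lemma}
\label{lem-upper}
Fix $0<\alpha<\alpha'\le2$. If $\|h\|_\H\le1$, then
\[
\|h-\Pi_{\alpha'\omega}h\|_\infty\le C\omega^{d/2}e^{-\epsilon\alpha^2\omega^2/2}+O(\omega^{-\infty}).
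\]
\end{Lemma}

\begin{proof}
Let $\Gamma$ be the law on $\R^d$ with density $(\epsilon/\pi)^{d/2}e^{-\epsilon|\xi|^2}$. Fix $z$, and let $\mathbf k(y)$ be the canonical feature map of the Gaussian kernel on the normal space, so that $\|\mathbf k(y)\|=1$. The kernel factors as
\[
K(x,x')=\int e^{i\xi\cdot(u-u')}d\Gamma(\xi)\;\langle\mathbf k(y),\mathbf k(y')\rangle .
\]
Hence there is a function $m_z$, with values in the complexified feature space and $\int\|m_z\|^2d\Gamma\le1$, such that on $M$
\begin{equation}
\label{eq-rep}
\chi_zh=\int\chi_z(u)\,\big\langle m_z(\xi),\mathbf k(\Phi_z(u))\big\rangle\,e^{i\xi\cdot u}\,d\Gamma(\xi).
\end{equation}

As a function of $y/\sqrt\epsilon$, the map $\mathbf k$ has $j$th derivative bounded by a constant that depends only on $j$. Indeed, the squared norm of a $j$-fold directional derivative is a derivative of order $2j$ of $e^{-|\cdot|^2/4}$ on the span of the $j$ directions. By (\ref{eq-flat}) and the chain rule, the integrand in (\ref{eq-rep}) is $\|m_z(\xi)\|$ times a packet.

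Split the integral at $|\xi|=\bar\alpha\omega$, where $\bar\alpha=(\alpha+\alpha')/2$. By Lemma~\ref{lem-packet}, $I-\Pi_{\alpha'\omega}$ maps the inner part to a function that is uniformly $O(\omega^{-\infty})$. This remains true after summing over $z$.

By Cauchy--Schwarz, the outer part is at most $\chi_z\,\Gamma(|\xi|>\bar\alpha\omega)^{1/2}$ in absolute value. Markov's inequality for $\exp\{(\alpha/\bar\alpha)^2\epsilon|\xi|^2\}$ bounds this by $C\chi_ze^{-\epsilon\alpha^2\omega^2/2}$. Summing over $z$ and applying $I-\Pi_{\alpha'\omega}$ gives the first term.
\end{proof}

\begin{Lemma}
\label{lem-lower}
Fix $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<\alpha'\le2$. Let $f_i\in E_{\alpha_i\omega}$ have $\|f_i\|_2\le1$. Then there is $h\in\H$ with
\[
\|h-f_1f_2\|_\infty=O(\omega^{-\infty}),\qquad\|h\|_\H\le C\omega^{2d}e^{\epsilon\alpha'^2\omega^2/2}.
\]
\end{Lemma}

\begin{proof}
Choose $\alpha_i'>\alpha_i$ with $\alpha_1'+\alpha_2'=\alpha'$. In the chart at $z$, define functions on $\R^d$ by
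\[
v_1=\chi_z\,e^{|\Phi_z|^2/4\epsilon}f_1,\qquad v_2=\vartheta(|u|^2/4r^2)\,f_2 .
\]
By (\ref{eq-flat}), each $v_i$ is an amplitude times $f_i$. Dividing this amplitude by $\sqrt{\det\mathsf g}$ shows that the Fourier transform $\widehat v_i(\xi)$ is the integral over $M$ of $f_i$ against a packet of frequency $-\xi$. Lemma~\ref{lem-packet} gives $\widehat v_i(\xi)=O(\omega^{-\infty})$, uniformly for $|\xi|>\alpha_i'\omega$.

Integration by parts and (\ref{eq-bern}) also give $|\widehat v_i(\xi)|\le C\omega^{3d+2}|\xi|^{-2d-2}$. Taking the geometric mean of the two bounds,
\[
\int_{|\xi|>\alpha_i'\omega}|\widehat v_i(\xi)|\,d\xi=O(\omega^{-\infty}).
\]
Let $\widetilde v_i$ be $v_i$ with these frequencies removed, and put $\widetilde v=\widetilde v_1\widetilde v_2$. By (\ref{eq-bern}), $\widetilde v-v_1v_2=O(\omega^{-\infty})$ uniformly on $\R^d$, and $\widetilde v$ has $L^2$ norm at most $C\omega^{d/2}$. Its frequencies lie in $|\xi|\le\alpha'\omega$.

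Set $h_z(z+u+y)=\widetilde v(u)e^{-|y|^2/4\epsilon}$. The second factor has norm one for the Gaussian kernel on the normal space. Therefore
\[
\|h_z\|_\H^2=(2\pi)^{-d}(4\pi\epsilon)^{-d/2}\int|\widehat{\widetilde v}(\xi)|^2e^{\epsilon|\xi|^2}d\xi\le C\omega^{2d}e^{\epsilon\alpha'^2\omega^2}.
\]

The function $v_1(u)v_2(u)e^{-|y|^2/4\epsilon}$ equals $\chi_zf_1f_2$ on the graph of $\Phi_z$. At the other points of $M$ we have $\chi_z=0$, and either $|u|\ge r_0$ or $|y|\ge r_0$. There the function is at most $C\omega^de^{-r_0^2\omega/4}$ in absolute value. So $h_z-\chi_zf_1f_2=O(\omega^{-\infty})$ on all of $M$, and $h=\sum_zh_z$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sandwich}]
Write $\tau=e^{-\epsilon\omega^2}=\omega^{-t}$, so that $\kappa\le t\le\kappa'$. The operator $\Sigma=\int K(\cdot,x)\otimes K(\cdot,x)\,d\mu(x)$ on $\H$ satisfies $\langle h,\Sigma h\rangle_\H=\|h\|_\mu^2$. Its orthonormal eigenvectors with positive eigenvalues are $\sqrt{\lambda_j}\,\psi_j$. Thus $S$ is its spectral subspace for $[\tau,\infty)$, and
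\begin{equation}
\label{eq-spec}
\|g\|_\H\le\tau^{-1/2}\|g\|_\mu\quad(g\in S),\qquad\|h-Ph\|_\mu\le\tau^{1/2}\|h\|_\H\quad(h\in\H).
\end{equation}
We first prove (a) and (b) with the larger exponent $A'=A+d+2$.

For (a), let $\|f\|_2=1$. Apply Lemma~\ref{lem-lower} with $f_1=f$, a constant $f_2$, $\alpha_2=\delta/4$ and $\alpha'=1-\delta/2$. Since $(1-\alpha'^2)/2\ge\delta/4$, (\ref{eq-spec}) gives
\[
\|f-Pf\|_\mu\le C\omega^{2d-t\delta/4}+O(\omega^{-\infty})\le\omega^{-A'}.
\]

For (b), let $\|g\|_\mu=1$. Lemma~\ref{lem-upper} with $\alpha=1+\delta/2$, together with (\ref{eq-spec}), gives
\[
\|g-\Pi_{(1+\delta)\omega}\,g\|_\infty\le C\omega^{d/2-t\delta/2}+\omega^{\kappa'/2}O(\omega^{-\infty})\le\omega^{-A'}.
\]
Since $\|g\|_\infty\ge\|g\|_\mu$, the map $\Pi_{(1+\delta)\omega}$ is injective on $S$. This bounds $\dim S$.

For (c), take $f$ as in (a) and put $g=Pf$, so that $\|g\|_\mu\le C\omega^{d/2}$. By (a) and (b), the function $\Pi_{(1+\delta)\omega}\,g-f\in E_{2\omega}$ has $L^2(\mu)$ norm at most $C\omega^{d/2-A'}$. By the hypothesis and (\ref{eq-bern}), its supremum is at most $C\omega^{d+1-A'}$. Using (b) again, $\|g-f\|_\infty\le\omega^{-A}$. As $\|f\|_\infty\ge v_0^{-1/2}$, the map $P$ is injective on $E_{(1-\delta)\omega}$.
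\end{proof}

\medskip
\textbf{The Density Ratio Estimator}

\medskip
The space $\widehat S=S_\omega(G_n)$ is random, but Theorem~\ref{thm-sandwich} places it almost inside a fixed space. It is enough to control the sampling error on that fixed space.

We use the matrix Chernoff inequality \citep{Tropp} in the following form. Let $V$ be a finite-dimensional space with $\sup_\Omega v^2\le\Lambda\|v\|_G^2$ for all $v\in V$. For $0<\eta<1$, with probability at least $1-2\dim(V)\exp(-\eta^2n_G/3\Lambda)$,
\begin{equation}
\label{eq-chernoff}
\big|\|v\|_{G_n}^2-\|v\|_G^2\big|\le\eta\|v\|_G^2\qquad\text{for all }v\in V.
\end{equation}
When $\Omega=M$, (\ref{eq-bern}) lets us take $V=E_{2\omega}$ and $\Lambda=C\omega^d$. This proves the remark after Theorem~\ref{thm-sandwich}. The next two lemmas treat general $\Omega$.

\begin{Lemma}
\label{lem-remez}
For $f\in E_{2\omega}$, $\rho\le r_0/2$ and $k\ge1$,
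\[
\sup_\Omega|f|\le C_k\left(\rho^{-d/2}\|f\|_G+(\rho\omega)^k\omega^{d/2}\|f\|_2\right).
\]
\end{Lemma}

\begin{proof}
Work in the chart at $x\in\Omega$, and let $T$ be the Taylor polynomial of $f$ of degree $k-1$. By (\ref{eq-bern}), its error on $|u|\le\rho$ is at most $\varrho=C_k(\rho\omega)^k\omega^{d/2}\|f\|_2$. The points of $\Omega$ fill a subset $U$ of this ball, of measure at least $c\rho^d$.

The Remez inequality \citep{Brudnyi} bounds a polynomial on a ball by a constant times its supremum on any subset of given relative measure. The constant depends only on the degree, the dimension and that relative measure. Applying it to the half of $U$ on which $|T|$ is smallest,
\[
f(x)^2=T(0)^2\le C\rho^{-d}\int_UT^2\,du\le C\rho^{-d}\|f\|_G^2+C\varrho^2.\qedhere
\]
\end{proof}

\begin{Lemma}
\label{lem-V}
If $n^\gamma\le\omega^d\le n^{1-\gamma}$, there is a nonrandom space $V\subseteq E_{(1+\delta)\omega}$ such that:
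\begin{enumerate}
\item[(i)] $\sup_\Omega v^2\le C\omega^dn^{\gamma/2}\|v\|_G^2$ for all $v\in V$;
\item[(ii)] each $g\in\widehat S$ is within $n^{-10}\|g\|_{G_n}$ of $V$, uniformly on $\Omega$;
\item[(iii)] each $f\in E_{(1-\delta)\omega}$ is within $n^{-10}\|f\|_2$ of $V$, uniformly on $\Omega$, and within the same distance of $\widehat S$ in $L^2(G_n)$.
\end{enumerate}
For fixed $\eta$ and large $n$, (\ref{eq-chernoff}) fails with probability at most $\exp(-n^{\gamma/4})$.
\end{Lemma}

\begin{proof}
Put $R=12+\kappa'$ and $\rho=\omega^{-1}n^{-\gamma/2d}$. Choose $k$ with $(\rho\omega)^k\omega^{d/2}\le n^{-R}$. Diagonalize the form $\|\cdot\|_G^2$ relative to $\|\cdot\|_2^2$ on $E_{(1+\delta)\omega}$. Let $V$ be the span of the eigenvectors with eigenvalue at least $n^{-2R}$.

On $V$, Lemma~\ref{lem-remez} gives (i). On the orthogonal complement of $V$, it gives $\sup_\Omega|f|\le Cn^{1/2-R}\|f\|_2$. So every $f\in E_{(1+\delta)\omega}$ is within this distance of $V$, uniformly on $\Omega$.

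Now apply Theorem~\ref{thm-sandwich} to $G_n$ with $A=11d/\gamma$, so that $\omega^{-A}\le n^{-11}$. Part (a) completes (iii). Part (b) gives (ii), because (\ref{eq-spec}) implies $\|g\|_2\le C\|g\|_\H\le Cn^{\kappa'/2}\|g\|_{G_n}$. The last claim follows from (i).
\end{proof}

The next lemma is deterministic. We will also use it for the likelihood.

\begin{Lemma}
\label{lem-det}
Let $Q,Q_n,F,F_n$ be probability measures on one set, with $\beta=dF/dQ\le B$. Let $S$ and $V$ be finite-dimensional spaces of bounded functions. Suppose $\check\beta\in S$ satisfies $Q_n(\check\beta g)=F_ng$ for all $g\in S$. Let $\zeta\le\eta\le1/100$, and assume:
\begin{enumerate}
\item[(1)] $\big|\|v\|_{Q_n}^2-\|v\|_Q^2\big|\le\eta\|v\|_Q^2$ for all $v\in V$;
\item[(2)] each $g\in S$ is uniformly within $\zeta\|g\|_{Q_n}$ of $V$;
\item[(3)] $b\in V$ has $\|b\|_Q\le3B$ and is within $\zeta$ of $S$ in $L^2(Q_n)$.
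\end{enumerate}
Let $Z$ be the supremum of $(F_n-F)v-(Q_n-Q)(bv)$ over $v\in V$ with $\|v\|_Q\le1$. Then, for an absolute constant $C$,
\[
\|\check\beta-\beta\|_Q^2\le(1+C\eta)\left(\|\beta-b\|_Q^2+Z^2\right)+CB^2\zeta^2/\eta .
\]
\end{Lemma}

\begin{proof}
Unmarked norms and inner products are those of $L^2(Q)$. Let $\check b$ be the $L^2(Q_n)$ projection of $b$ onto $S$. By (2), some $\check v\in V$ is uniformly within $4B\zeta$ of $\check b$. By (3) and (1), $\|\check v-b\|\le CB\zeta$. Hence $\|\check b-b\|\le CB\zeta$.

Let $g=\check\beta-\check b$, and let $v\in V$ be its approximant from (2). By (1),
\[
(1-3\eta)\|v\|^2\le\|g\|_{Q_n}^2\le4\|v\|^2.
\]
The definitions of $\check\beta$ and $\check b$ give $\|g\|_{Q_n}^2=F_ng-Q_n(bg)$. Replacing $g$ by $v$ on the right, and writing $Z'=Z+10B\zeta$, we obtain
\[
(1-3\eta)\|v\|^2\le\langle\beta-b,v\rangle+Z'\|v\|.
\]
This implies $\|v\|\le2(\|\beta-b\|+Z')$. It also implies
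\[
\|b+v-\beta\|^2\le\|\beta-b\|^2-(1-6\eta)\|v\|^2+2Z'\|v\|\le\|\beta-b\|^2+\frac{Z'^2}{1-6\eta}.
\]
Finally, $\|\check\beta-(b+v)\|\le2\zeta\|v\|+CB\zeta$. The result follows from the inequality $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-ratio}]
Taking the positive part only reduces the loss, so we bound the risk of the sum $\check\beta$ inside (\ref{eq-est}). Take $f$ as in the infimum. Since $f=0$ is allowed, we may assume $\|\beta-f\|_G\le B$. Let $b\in V$ be the approximant of $f$ from Lemma~\ref{lem-V}(iii).

On the event (\ref{eq-chernoff}), Lemma~\ref{lem-det} applies with $Q=G$, $S=\widehat S$ and $\zeta=n^{-2}$. Let $(v_k)$ be an $L^2(G)$-orthonormal basis of $V$. By Lemma~\ref{lem-V}(i), $\sum_kv_k^2\le Cn^{1-\gamma/2}$ on $\Omega$. Since $V$ and $b$ are nonrandom and the samples are independent,
\begin{align*}
\E Z^2&\le\sum_k\left(\frac{Fv_k^2}{n_F}+\frac{G(b^2v_k^2)}{n_G}\right)\\
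&\le(1+\eta)\dim(V)\left(\frac B{n_F}+\frac{B^2}{n_G}\right)+\frac{C}{\eta\,n^{\gamma/2}}\|\beta-b\|_G^2 .
\end{align*}

Off the event (\ref{eq-chernoff}), we use $\sum_j\lambda_j\widehat\psi_j(x)^2\le K(x,x)=1$. This gives $|\check\beta|\le e^{\epsilon\omega^2}\le n^{\kappa'}$, so the contribution to the risk is $O(n^{-2})$. The other remainders are also $O(n^{-2})$, while the variance term in the theorem is at least $1/n$. Choosing $\eta$ to be a small multiple of $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-rate}]
For the upper bound, take $\delta=1/2$ and $f=\Pi_{\omega/2}\beta$ in Theorem~\ref{thm-ratio}. The risk is at most $C(\omega^{-2s}+\omega^d/n)$.

For validation, condition on the training data. For a candidate $\beta_k$, put
\[
D_k=\|\beta_k-\beta\|_G^2,\qquad\widehat D_k=\widetilde G(\beta_k^2-\beta^2)-2\widetilde F(\beta_k-\beta).
\]
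The rule minimizes $\widehat D_k$. This variable has mean $D_k$ and variance at most $CB^2D_k/n$, and it is a sum of independent terms bounded by $CB^2/n$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ every candidate satisfies
\[
|\widehat D_k-D_k|\le D_k/2+CB^2(\log n)/n.
\]
The risk of the selected estimator is therefore at most $3\,\E\min_kD_k+CB^2(\log n)/n$. With $\kappa'=2\kappa$, the candidates include the capped version of an estimator tuned by (\ref{eq-tune}).

The lower bound is the classical hypercube argument. Let $U$ be uniform on $M$. Take order $\omega^d$ bumps $\varphi_k$ with disjoint supports of radius $1/\omega$, such that $U\varphi_k=0$, $\|\varphi_k\|_2^2\asymp\omega^{-d}$ and $\|\varphi_k\|_{C^j}\le C_j\omega^j$. For signs $\sigma_k$ and a small $c$, put $p_\sigma=1+c\,\omega^{-s}\sum_k\sigma_k\varphi_k$. Interpolation between integer orders gives $\|p_\sigma^{\pm1}-1\|_{H^s}\le Cc$.

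Take $(F,G)=(p_\sigma U,U)$ if $n=n_F$, and $(F,G)=(U,p_\sigma U)$ otherwise. Changing one sign moves $\beta$ by a squared distance of order $c^2\omega^{-2s-d}$. It changes the law of the data by at most $Cc^2$ in Kullback--Leibler divergence. Assouad's lemma \citep[Chapter 2]{Tsybakov} gives a risk of at least order $\omega^{-2s}$.
\end{proof}

\medskip
\textbf{The Likelihood Estimator}

\begin{proof}[Proof of Theorem~\ref{thm-lik}]
Apply Lemma~\ref{lem-V} with $\delta=1/2$ to both manifolds, obtaining $V$ and $V'$. Work on the event that (\ref{eq-chernoff}) holds for both with $\eta=1/300$. We check the conditions of Lemma~\ref{lem-det} for $Q=G\times\pi$, $Q_n=G_n\times\pi_n$, the spaces $\widehat S\otimes\widehat S'$ and $V\otimes V'$, and $\zeta=n^{-2}$.

Condition (1) holds with $1/100$, because the Gram matrix of a tensor product is the tensor product of the Gram matrices.

For (2), replace each $\widehat\psi_j$ and $\widehat\phi_i$ by its approximant from Lemma~\ref{lem-V}(ii). The approximants are bounded by $\sqrt n$ on the supports, so each product changes by at most $3n^{-9.5}$. There are at most $n$ products, and they are orthonormal for $Q_n$. Cauchy--Schwarz gives (2).

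For (3), assume as before that $\|\L-f\|_Q\le B$. Expand $f$ in products of normalized Laplace eigenfunctions. Each factor is bounded by $\sqrt n$, and the coefficients have absolute sum at most $n^{3/2}$. Replace each factor by its approximants from Lemma~\ref{lem-V}(iii). This gives a nonrandom $b\in V\otimes V'$ uniformly within $3n^{-8}$ of $f$. It also shows that $f$ is within $3n^{-8}$ of $\widehat S\otimes\widehat S'$ in $L^2(Q_n)$.

Let $(v_k)$ be an $L^2(Q)$-orthonormal basis of $V\otimes V'$. On the support of $Q$ we have $\sum_kv_k^2\le C\omega^d\omega'^pn^\gamma\le Cn$. The variable $Q_n(bv_k)$ is a two-sample $U$-statistic, with mean $Q(bv_k)$ and variance at most $Q(b^2v_k^2)/n$. Whatever its dependence on $F_n$,
\[
\E Z^2\le\frac2n\sum_k\left(Fv_k^2+Q(b^2v_k^2)\right)\le C\left(\frac{\omega^d\omega'^p}{n}+\|\L-b\|_Q^2\right).
\]
Off the event, $|\widehat\L|\le n^{2\kappa'}$, which contributes $O(n^{-2})$. This proves the first claim.

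Under the smoothness condition, the approximation error is at most $C(\omega^{-2s}+\omega'^{-2s'})$. Choose $\omega^{-s}=\omega'^{-s'}=n^{-1/(2+d/s+p/s')}$.

For the lower bound, take uniform $G$ and $\pi$, and bumps as in the previous proof. Put
\[
\L_\sigma=1+c\,\omega^{-s}\sum_{k,l}\sigma_{kl}\,\varphi_k(x)\varphi'_l(\theta).
\]
The marginals do not depend on $\sigma$, so only the joint sample is informative. Since $n\omega^{-2s}=\omega^d\omega'^p$, one sign change has divergence at most $Cc^2$. Assouad's lemma gives a risk of at least order $\omega^{-2s}$.
\end{proof}

\medskip
\textbf{Regression}

\begin{proof}[Proof of Theorem~\ref{thm-reg}(a)]
Let $\mu$ be the empirical measure of the design, and let $W$ be the span used in the fit. The risk equals $\dist_n(f_0,W)^2+\sigma^2\dim(W)/n$. It suffices to show that
\begin{equation}
\label{eq-W}
\dim W\le N((1+\delta)\omega),\qquad\dist_n(f,W)\le n^{-3}\|f\|_2\quad(f\in E_{(1-\delta)\omega}).
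\end{equation}
For the matrix $[K(x_i,x_j)/n]$, this is Theorem~\ref{thm-sandwich}.

For the row-normalized matrix, let $q=\int K(\cdot,x)\,d\mu(x)$. Then $\|q\|_\H\le1$, and $1/n\le q\le1$ at the design points. Put $m=\mu(1/q)\in[1,n]$ and $d\widetilde\mu=d\mu/(mq)$. A vector $\phi$ is a right eigenvector with eigenvalue $\lambda>0$ exactly when $q\phi$ is an eigenfunction for $\widetilde\mu$ with eigenvalue $\lambda/m$. Hence
\[
qW=S_{\widetilde\omega}(\widetilde\mu),\qquad\text{where }\epsilon\widetilde\omega^2=\epsilon\omega^2+\log m .
\]
For large $\kappa$ we have $\omega\le\widetilde\omega\le(1+\delta/3)\omega$. Theorem~\ref{thm-sandwich}(b), with $\delta/3$ and $2\kappa'$, gives the dimension bound.

Now let $\|f\|_2=1$ and $q'=\Pi_{\delta\omega/4}\,q$. Lemma~\ref{lem-upper} with $\alpha=\delta/8$ gives $\|q-q'\|_\infty\le C\omega^{d/2-\kappa\delta^2/128}$. Apply Lemma~\ref{lem-lower} to $fq'$ with $\alpha'=1-\delta/2$, and then apply (\ref{eq-spec}). We obtain $g\in S_{\widetilde\omega}(\widetilde\mu)$ with
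\[
\|fq-g\|_{\widetilde\mu}\le C\omega^{d-\kappa\delta^2/128}+C\omega^{2d-\kappa\delta/4}\le n^{-4}
\]
for large $\kappa$. Since $\|f-g/q\|_\mu\le n\|fq-g\|_{\widetilde\mu}$, this proves (\ref{eq-W}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-reg}(b)]
Let $f_j$ be the coefficients of $f_0$ in the Laplace basis, normalized for the uniform law. The class is the ellipsoid $\sum_j(1+\nu_j^2)^sf_j^2\le H_0^2$, where $H_0^2=H^2/\vol(M)$. Consider the sequence model in which each $f_j$ is observed with independent $N(0,\sigma^2/n)$ noise. By the theorem of \citet{Pinsker} and Weyl's law, its minimax risk over the ellipsoid is asymptotic to
\[
R_n=\min_\omega\Big\{H_0^2\,\omega^{-2s}+\frac{\sigma^2}n\sum_j\big(1-(\nu_j/\omega)^s\big)_+^2\Big\}.
\]
Replace the sum by its Weyl approximation, and let $\omega\asymp n^{1/(2s+d)}$ be the resulting minimizer. This also shows that $R_n$ is asymptotic to a constant times $n^{-2s/(2s+d)}$.

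For large $\kappa$, (\ref{eq-W}) holds at every frequency in $[\delta\omega,\omega]$. Choose an orthonormal basis adapted to the nested spans $W_\nu$, and let $\widehat\nu_j$ be the frequency at which its $j$th vector enters. Then $\bar f$ multiplies the $j$th coefficient of the data by $w(\widehat\nu_j)$. Here $w(\nu)=1$ for $\nu\le\delta\omega$, and $w(\nu)=(1-(\nu/\omega)^s)_+$ otherwise.

Since $(1-w(\nu))^2=\int_0^1\mathbf 1\{\nu>\omega\max(t,\delta)\}\,d(t^{2s})$, the squared bias equals
\[
\int_0^1\dist_n(f_0,W_{\omega\max(t,\delta)})^2\,d(t^{2s}).
\]
By (\ref{eq-W}), its mean over the design is at most
\[
(1+\delta)\int_0^1\sum_{\nu_j>(1-\delta)t\omega}f_j^2\;d(t^{2s})+n^{-2}\le\frac{(1+\delta)H_0^2}{((1-\delta)\omega)^{2s}}+n^{-2}.
\]
The function $w^2$ is nonincreasing and is constant outside $[\delta\omega,\omega]$. So the dimension bound in (\ref{eq-W}) gives $\sum_jw(\widehat\nu_j)^2\le\sum_jw(\nu_j/(1+\delta))^2$. By Weyl's law, the total risk is at most $(1+C_{s,d}\,\delta+o(1))R_n$.

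It remains to show that $R_n^*\ge(1-o(1))R_n$. Fix $T$ and $\eta$, and restrict $f_0$ to $E_{T\omega}$. With probability tending to one, the design satisfies (\ref{eq-chernoff}) on this space. For such a design, the least squares coefficient vector is sufficient, and it is Gaussian with covariance at least $\sigma^2/((1+\eta)n)$ times the identity. The data can therefore be simulated from the sequence model with that noise variance.

Project any estimator onto $E_{T\omega}$ in the empirical norm. Its loss is at least $1-\eta$ times the squared error of the resulting coefficients. Restricting the ellipsoid to $E_{T\omega}$ lowers the sequence minimax risk by at most $H_0^2(T\omega)^{-2s}$. Letting $\eta\to0$ and $T\to\infty$ after $n\to\infty$ completes the proof.
\end{proof}

\medskip
\textbf{Necessity of the Bandwidth Scale}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
On the unit circle, $K$ is the convolution kernel $\exp(-(1-\cos\theta)/2\epsilon)$. Its Fourier coefficients are $k_l=e^{-1/2\epsilon}I_l(1/2\epsilon)$, where $I_l$ is the modified Bessel function. They are positive, even, decreasing in $|l|$, and sum to one. The recurrence $k_{l-1}-k_{l+1}=4\epsilon l\,k_l$ gives, for $l\ge1$,
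\begin{equation}
\label{eq-bessel}
4\epsilon l\,k_l\le k_{l-1}\le(1+4\epsilon l)\,k_l,\qquad k_{l-1}\ge(1+4\epsilon l)\,k_{l+1}.
\end{equation}

\emph{Small bandwidths.} Let $\ell>J$ be the first integer with $k_\ell<k_J/3$. Either $\ell=J+1$, or $4\epsilon(\ell-1)\le k_{\ell-2}/k_{\ell-1}\le3$. In both cases, (\ref{eq-bessel}) gives
\[
k_\ell\ge k_{J+1}/21\ge k_0\,e^{-12\epsilon J^2}/21 .
\]

Let $G$ have density $p=1+\frac12\cos\ell\theta$ relative to the uniform law. By the min-max principle, $\lambda_J\ge k_J/2$. The functions of period $2\pi/\ell$ form an invariant subspace. On it, the first eigenvalue $\lambda$ is at most $3k_0/2$, and all others are at most $3k_\ell/2<\lambda_J$.

Let $\psi$ be the projection of the constant $1$ onto the first periodic eigenfunction. Then $1-\psi$ is orthogonal to both $\psi$ and $S^J$. Hence $\dist(1,S^J)\ge\varrho$, where $\varrho=\|1-\psi\|_G$.

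Take the $\ell$th Fourier coefficient of the equation $\lambda\psi=K*(p\psi)$. The coefficient of $\psi$ is at most $\sqrt2\varrho$ in modulus, and that of $p\psi$ is within $\varrho$ of $1/4$. Thus $\frac32\sqrt2\,k_0\varrho\ge k_\ell(1/4-\varrho)$, and so
\[
\dist(1,S^J)\ge\frac{k_\ell}{13k_0}\ge\frac{e^{-12\epsilon J^2}}{273}.
\]
Inequality (\ref{eq-jackson}) therefore forces $12\epsilon_JJ^2\ge s\log J-O(1)$.

\emph{Large bandwidths.} Suppose that $\epsilon_JJ^2/\log J\to\infty$ along a subsequence. Along it, $t_J=\min(\epsilon_JJ^2,J)/\log J\to\infty$. Put $a=J^{-\sqrt{t_J}}$, and let $G$ be uniform on the curve
\[
\theta\mapsto(e^{i\theta},\,ae^{2iJ\theta})\in\mathbb C^2 .
\]
These curves converge to the circle in every $C^k$ norm, so for large $J$ they share one geometry. They have constant speed, and the functions $e^{il\theta}$ diagonalize both $\Delta$ and the kernel operator. The kernel eigenvalues are
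\[
k'_l=\sum_{j\in\mathbb Z}w_j\,k_{l-2Jj},\qquad w_j=e^{-a^2/2\epsilon}I_j(a^2/2\epsilon).
\]
The $w_j$ sum to one. For large $J$ and $j\ge0$, the series for $I_j$ gives $w_j\ge(a^2/4)^j/(3\,j!)$.

Fix an integer $m\ge4$, and put $l_1=\lceil J/m\rceil$. For large $J$ we have $3l_1\le J$, so $k'_{3l_1}\le k_{3l_1}$. For $0\le l\le l_1$ and $0\le j\le m$, (\ref{eq-bessel}) gives
\[
k'_{l+2Jj}\ge w_jk_{l_1}\ge w_j(1+4\epsilon l_1)^{l_1}k_{3l_1}\ge c_mJ^{c_mt_J-2m\sqrt{t_J}}\,k_{3l_1},
\]
with $c_m>0$. For large $J$, more than $J$ eigenvalues therefore exceed $k'_{3l_1}$. So $\cos(3l_1\theta)$ is orthogonal to $S^J$, and (\ref{eq-jackson}) implies $1\le C(4/m)^s$. This is false for large $m$.
\end{proof}

\end{document}
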